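# Near-Minimax Rates for Asynchronous Federated Learning with Secure Aggregation under Every Staleness Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under secure aggregation, the server in asynchronous federated learning (FL) sees only noisy mixtures of gradients from many model versions, with weights given by a staleness matrix $W$. Momentum approximation tries to undo this mixing by inverting $W$. It comes with no convergence rate, and the inversion can amplify noise exponentially. We ask what any server can achieve from these mixtures. For every $W$ we define an explicit effective number of steps $K$ and an overhead $R\ge1$. No algorithm beats error of order $LD^2/K^2$ on smooth convex objectives, or $L\Delta/K$ on smooth non-convex ones. A randomized form of momentum approximation attains both bounds with $K$ replaced by $K/\lambda$, where $\lambda=O(\log R/\log\log R)$. It changes only the server, and it supplies any synchronous optimizer with exactly unbiased gradients of its current model. The factor $\log R/\log\log R$ cannot be improved, even for a stationary delay distribution and Gaussian privacy noise.

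## 1 Introduction

Synchronous FL (SyncFL) waits for the slowest client in every iteration. Asynchronous FL (AsyncFL) methods such as FedBuff [1] instead release an aggregate whenever a buffer of client updates fills. With secure aggregation [2] and differential privacy (DP) [3], the server learns only the noisy sum of each buffer, in which fresh and stale updates are already mixed.

Yu, Song, Wang and Chitnis [4] described this mixing by a lower-triangular matrix $W$ and showed that it distorts server momentum. Their *momentum approximation* (MA) reweights past aggregates to restore the synchronous momentum weights, and it performs well in experiments. Their analysis bounds the distance to a reference sequence built from the method's own trajectory. It does not give a convergence rate or show that acceleration survives.

Optimal rates are known in several models where the server sees individual gradients [5–8]. The methods that attain them discard stale gradients, which a server holding only sums cannot do. This leaves a basic question: *given a staleness matrix, how fast can any server optimize, and how much does it lose because stale updates cannot be separated from fresh ones?*

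**Contributions.** We answer this question for arbitrary $W$, with no assumption of invertibility, stationarity or bounded staleness.

- We determine the minimax error for smooth convex and non-convex objectives, up to a factor $O(\log R/\log\log R)$ in the number of steps (Theorem 3.3). The lower bound covers all randomized algorithms.
- We give a server-side method that simulates a synchronous oracle without bias (Theorem 3.4). Momentum, Nesterov acceleration and Adam run on top of it unchanged.
- We show that $\Theta(\log R/\log\log R)$ is the exact worst-case price of being unable to filter stale updates (Theorem 3.5).
- We derive closed-form rates (Section 4). In particular, the accelerated synchronous rate is attainable whenever the median staleness of every buffer is bounded.

## 2 Background

In iteration $t=1,\dots,T$ the server broadcasts a model $\theta_t\in\mathbb R^d$ and receives

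$$r_t=\sum_{s\le t}W_{ts}\,g(\theta_s)+\xi_t. \tag{1}$$

Here $g(\theta)$ is the population mean of the client updates at $\theta$, and $\xi_t$ collects sampling error and DP noise. In FedBuff, $W_{ts}$ is the fraction of buffer $t$ computed at $\theta_s$, times any down-scaling factor [4]. The server may choose each broadcast, and its output $\theta_{T+1}$, as any randomized function of what it has seen.

**Momentum approximation.** Synchronous momentum weights past gradients by $M_{ts}=(1-\beta)\beta^{t-s}$ for $s\le t$. MA weights past aggregates by a lower-triangular matrix $A$, fitted by least squares so that $AW\approx M$. Its main guarantee assumes that $\|A\|_F^2$ grows at most quadratically in $T$.

**Objectives.** For convergence rates we take $g=\nabla f$ with $f$ $L$-smooth, and we consider two classes.

| Class | Condition | $\mathrm{err}(x)$ | $\varepsilon(k)$ | $\gamma(k)^2$ |
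|---|---|---|---|---|
| (C) | convex, with a minimizer of norm at most $D$ | $f(x)-\min f$ | $LD^2/k^2$ | $L^2D^2/k^3$ |
| (N) | $f(0)-\inf f\le\Delta$ | $\lVert\nabla f(x)\rVert^2$ | $L\Delta/k$ | $L\Delta/k$ |

Up to constants, $\varepsilon(k)$ is the optimal error after $k$ noiseless synchronous steps, and $\gamma(k)^2$ is the gradient variance those steps tolerate. In both classes $\mathrm{err}(0)\le2\varepsilon(1)$.

## 3 Optimizing Through a Staleness Matrix

We first identify the quantity that governs the rate. We then present the method and show that its logarithmic loss is necessary.

**Notation and assumptions.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $e_k$ is a standard basis vector.

**Assumption 3.1 (Known, oblivious staleness).** $W$ is a fixed lower-triangular matrix with nonnegative entries and row sums at most $1$. The server knows row $t$ by the end of iteration $t$.

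**Assumption 3.2 (Bounded noise per buffer).** $\xi_t=\Xi_t(\theta_1,\dots,\theta_t;\omega_t)$, where the seeds $\omega_t$ are independent of each other and of the server's randomness. For all fixed $\theta_1,\dots,\theta_t$, we have $\mathbb E\,\Xi_t=0$ and $\mathbb E\|\Xi_t\|^2\le\sigma^2$, where $\sigma>0$.

Random delays that are independent of the data and the broadcasts are covered by conditioning on $W$. Assumption 3.2 holds when arriving clients are independent uniform samples with bounded dissimilarity and each buffer receives independent Gaussian noise.

For either class, the minimax error is

$$\mathcal E(W)=\sup_d\ \inf_{\text{server}}\ \sup_{f,\ \text{noise}}\ \mathbb E\,\mathrm{err}(\theta_{T+1}),$$

where the server may be tuned to $W,L,\sigma$ and $D$ or $\Delta$.

### 3.1 Effective Number of Steps

The conditioning of $W$ does not govern the rate. Let $W_{tt}=1/3$ and $W_{t,t-1}=2/3$. MA returns $A=MW^{-1}$, with

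$$A_{t1}=3(1-\beta)\,\frac{\beta^t-(-2)^t}{\beta+2}.$$

So MA amplifies noise exponentially, although Corollary 4.1 shows that this $W$ permits the synchronous rate.

What matters is how quickly signal from a new model accumulates. Define

$$F(t,s)=\sum_{u=s}^tW_{tu},\qquad H(I)=\sum_{t\in I}F(t,\min I)^2$$

for an interval $I\subseteq\{1,\dots,T\}$. Thus $F(t,s)$ is the weight in buffer $t$ of models broadcast from iteration $s$ on. The function $H$ is monotone under inclusion, and $H(I)\le|I|$.

Let $N(h)$ be the largest number of disjoint intervals with $H(I)\ge h$. By monotonicity, it is attained by scanning from left to right and closing an interval as soon as $H\ge h$. We call these consecutive intervals the *windows at level $h$*. Set

$$K=\max\{k\ge1:\ N(\sigma^2/\gamma(k)^2)\ge k\},\qquad h_*=\max\{h:\ N(h)\ge K\},\qquad R=\frac{T}{Kh_*}\ge1 .$$

We assume that some $k$ qualifies. Otherwise our lower bound proof gives $\mathcal E(W)\asymp\varepsilon(1)$, the error of the initial model.

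The overhead $R$ compares the $T/K$ iterations available per step with the $h_*$ iterations that SyncFL needs for the same variance. Let $\lambda(R)$ be the least integer $\lambda\ge2$ with $\lambda^\lambda\ge R$. For large $R$, $\lambda(R)\asymp\log R/\log\log R$.

**Theorem 3.3.** *For both classes and every staleness matrix,*

$$\varepsilon(K)\ \lesssim\ \mathcal E(W)\ \lesssim\ \varepsilon\big(K/\lambda(R)\big).$$

All proofs are in Appendix A.

### 3.2 Proposed Method: Randomized Momentum Approximation

Holding one model for a whole window collects enough signal about its gradient, but two obstacles remain. First, the stale part of the window may be much larger than the fresh part. Subtracting an estimate of it magnifies earlier errors. Second, those errors also determined the current model, so subtracting them creates bias.

Randomized momentum approximation (RMA) handles both obstacles with one coin per window. The coin decides whether the server broadcasts the current model or a fixed anchor $x_0=0$. If the stale part is predictable from past data, broadcasting the current model yields a good gradient. If it is unpredictable, broadcasting the anchor yields substantial information about old gradients, and this can happen only a limited number of times. The coin also gives past errors a random sign, which removes the bias.

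**Implementation.** Let $I_1,I_2,\dots$ be the windows at level $h$, with $s_j=\min I_j$ and $H_j=H(I_j)$. They can be recognized online. The anchor has label $0$, and the $k$-th query $x_k$ of the synchronous optimizer has label $k$. Let $k(s)$ be the label broadcast in iteration $s$. Each window is compressed to

$$y_j=\frac1{\sqrt{H_j}}\sum_{t\in I_j}F(t,s_j)\,r_t,\qquad \phi_j=\frac1{\sqrt{H_j}}\sum_{t\in I_j}F(t,s_j)\sum_{s\le t}W_{ts}\,e_{k(s)}\in\mathbb R^{n+1}.$$

With $G=[g(x_0),\dots,g(x_n)]$, equation (1) becomes

$$y_j=G\phi_j+\nu_j,\qquad \nu_j=H_j^{-1/2}\sum_{t\in I_j}F(t,s_j)\,\xi_t. \tag{2}$$

The broadcasts made within $I_j$ contribute exactly $\sqrt{H_j}$ to the coordinate of their label in $\phi_j$. Put $\Lambda_j=\sum_{i=n+1}^j\phi_i\phi_i^\top$, and write $\Lambda_j^+$ for its pseudoinverse.

> **Algorithm 1: RMA.** Inputs: level $h$, threshold $\lambda$, and a synchronous optimizer that makes $n$ queries.
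>
> 1. Broadcast $x_0$ in windows $1,\dots,n+1$. For $k\le n$, set aside $o_k=y_k/\phi_{k,0}$.
> 2. For phases $k=1,\dots,n$, obtain $x_k$ and set $\hat g_k\leftarrow o_k$. In each following window $j$:
>    - Toss a fair coin $B_j\in\{0,1\}$. Broadcast $x_k$ throughout the window if $B_j=1$, and $x_0$ otherwise.
>    - When the window closes, set $\psi_j=\phi_j-B_j\sqrt{H_j}(e_k-e_0)$. Call it *clear* if $\psi_j^\top\Lambda_{j-1}^+\psi_j\le\lambda$, and *jammed* otherwise.
>    - If it is clear, compute $\hat y_j=\sum_{i=n+1}^{j-1}(\psi_j^\top\Lambda_{j-1}^+\phi_i)\,y_i$ and add $(2B_j-1)(y_j-\hat y_j)/\sqrt{H_j}$ to $\hat g_k$.
>    - If it is clear and $B_j=1$, give $\hat g_k$ to the optimizer and end the phase.
> 3. Return the optimizer's output, or $0$ if the windows run out.

The vector $\psi_j$ is the value $\phi_j$ would have had if the anchor had been broadcast. It depends on $W$ and the earlier coins, and not on $B_j$.

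**Theorem 3.4.** *Let $g$ be any measurable vector field. Suppose $N(h)\ge J$, $\lambda=\lambda(T/(Jh))$ and $n+1\le J/(27\lambda)$. Run RMA on the first $J$ windows. With probability at least $1-e^{-J/9}$ it completes all $n$ phases. On the remaining event the sequence $(x_k,\hat g_k)$ can be extended so that, for every $k\le n$,*

$$\mathbb E[\hat g_k-g(x_k)\mid\mathcal F_{k-1}]=0,\qquad \mathbb E\|\hat g_k-g(x_k)\|^2\le\frac{4\lambda\sigma^2}{h}.$$

*Here $\mathcal F_{k-1}$ is generated by the optimizer's randomness and $\hat g_1,\dots,\hat g_{k-1}$.*

Since $g$ is arbitrary, the theorem covers clipping and multiple local steps. As in MA, the resulting momentum is a linear combination of past aggregates. Its weights depend only on $W$ and the coins.

**Differential privacy.** Clients and the aggregator are unchanged, and no buffer is made smaller. The broadcasts are post-processing of earlier releases and $W$. Any DP guarantee that holds for adaptively chosen models and public $W$ therefore holds for RMA.

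### 3.3 The Price of Aggregation

Consider a stronger *filtering server*, which may set entries of row $t$ to zero before $r_t$ is formed. The noise may depend on this choice and keeps the bound $\sigma^2$. Such a server has no logarithmic loss, but an ordinary server does.

**Theorem 3.5.** *For every $W$, the minimax error of filtering servers is $\asymp\varepsilon(K)$.*

*For ordinary servers, take integers $m\ge2$ and $\ell\ge1$, a ratio $\kappa>1$, and*

$$T=\ell m,\qquad W_{ts}=\delta\kappa^{t-s}\,\mathbf 1\{0\le t-s<m\},\qquad \delta=\frac{\kappa-1}{\kappa^m-1},\qquad \sigma=\delta\gamma(T).$$

*Then $K=T$ and $R=\delta^{-2}$. Moreover, $\mathcal E(W)\gtrsim\varepsilon(K/m)$ in each of the following cases:*

*(a) class (N), for a suitable $\kappa\asymp m^2$;*

*(b) either class, with i.i.d. noise $\xi_t\sim\mathcal N(0,\sigma^2I/d)$, for a suitable $\kappa\asymp m^2\ell^3$.*

For these choices, $\kappa\ge m$ and $\kappa^{m}\le R\le\kappa^{2m}$. Hence $\lambda(R)\asymp m$ in (a), for every $\ell$. In (b) the same holds for $\ell\le m^a$, with constants depending on the fixed exponent $a$.

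The upper bound of Theorem 3.3 is therefore attained. So is the lower bound, for example at $W=I$, where $R\le2$.

## 4 Rates for Common Delay Distributions

**Corollary 4.1 (Staleness quantiles).** *Suppose $F(t,t-\tau+1)\ge q>0$ for an integer $\tau\ge1$ and all $t\ge\tau$. With $\lambda=\lambda(4/q^2)$, RMA has error at most a constant times*

$$\text{(C)}\quad\lambda^2\Big(\frac{LD^2\tau^2}{T^2}+\frac{\sigma D}{q\sqrt T}\Big),\qquad\qquad \text{(N)}\quad\lambda\Big(\frac{L\Delta\tau}{T}+\frac{\sigma\sqrt{L\Delta}}{q\sqrt T}\Big).$$

For $q=1/2$, this matches the form of the median-delay rates that Attia, Gaash and Koren [8] obtain by filtering. Here half of every released sum may be arbitrarily stale.

**Corollary 4.2 (Half-normal, uniform and exponential delays).** *Suppose $F(t,s)\asymp\min\{1,(t-s+1)/\tau\}$ for some $\tau\ge1$. Then $R\lesssim\tau^2$, and $\varepsilon(K)$ has order*

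$$\text{(C)}\quad\frac{LD^2}{T^2}+\frac{(LD^4\sigma^2\tau^2)^{1/3}}{T}+\frac{\sigma D}{\sqrt T},\qquad\quad \text{(N)}\quad\frac{L\Delta}{T}+\sqrt{\sigma\tau}\,\Big(\frac{L\Delta}{T}\Big)^{3/4}+\frac{\sigma\sqrt{L\Delta}}{\sqrt T}.$$

The hypothesis holds when $W$ contains the mean arrival frequencies of any of the three delay laws used in [4], at scale $\tau$ and without down-scaling. Each middle term is a weighted geometric mean of the usual delay term and the statistical term. It is therefore smaller than the delay term whenever that term dominates.

## 5 Related Work

**Asynchronous federated learning.** The closest work is [4]. We take from it the matrix model (1) and the idea of reweighting past aggregates by least squares. RMA also chooses the broadcasts so that the least-squares prediction is stable often enough. FedBuff [1] was analyzed under bounded staleness.

**Asynchronous SGD with individual gradients.** Holding the model while a minibatch accumulates is optimal for fixed delays [5] and for fixed or varying worker speeds [6, 7]. It also gives quantile bounds for arbitrary delays [8]. Our windows are an analogue of Tyurin's recursion [7], with squared weights in place of gradient counts. Ordered momentum [9, 10] reweights each gradient by its age, and DREAM [11] accelerates under a fixed delay without idling. These works do not treat observations that mix model versions. Miller et al. [12] use robust control to synthesize algorithms over channels with memory. We know of no earlier minimax bounds for arbitrary noisy mixing matrices.

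**Techniques.** Centering a randomized action to remove a confounder comes from semiparametric bandits [13, 14]. Abstaining at high leverage and counting with a determinant are standard in online regression [15, 16]. Our lower bounds use randomly embedded chain functions [17, 18], convex chains with bounded links [19], and the device of revealing a direction with small probability [20]. The new steps are the use of one coin to control both stability and bias, and the masking argument behind Theorem 3.5.

## 6 Conclusion

One explicit statistic of the staleness matrix determines, up to a tight logarithmic factor, how many synchronous steps an asynchronous system is worth. A server that sees only secure aggregates can realize those steps without bias, and so keeps the acceleration that momentum provides.

## A Proof of Results

### A.1 Upper Bounds

We begin with two lemmas. The first limits how often windows can be jammed.

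**Lemma A.1.** *In the setting of Theorem 3.4, each $\Lambda_j$ with $j\ge n+1$ is positive definite on the coordinates of the labels broadcast so far. For every outcome of the coins, the number $Z$ of jammed windows with $B_j=0$ is at most $J/9$.*

*Proof.* Restrict each $\Lambda_j$ to those coordinates. Initially it is the scalar $\phi_{n+1,0}^2\ge h$.

If window $j$ broadcasts a label for the first time, then $\phi_j=(u,\sqrt{H_j})$ for some vector $u$. Taking the Schur complement of the corner entry gives

$$\det\Lambda_j=\det\begin{pmatrix}\Lambda_{j-1}+uu^\top&\sqrt{H_j}\,u\\ \sqrt{H_j}\,u^\top&H_j\end{pmatrix}=H_j\det\Lambda_{j-1}\ge h\det\Lambda_{j-1}.$$

Any other window multiplies the determinant by $1+\phi_j^\top\Lambda_{j-1}^{-1}\phi_j\ge1$. This proves positive definiteness. If the window is jammed and $B_j=0$, then $\phi_j=\psi_j$ and the factor exceeds $1+\lambda$.

By the row-sum bound and Cauchy–Schwarz,

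$$\|\phi_j\|_2^2\le\|\phi_j\|_1^2\le H_j^{-1}\Big(\sum_{t\in I_j}F(t,s_j)\Big)^2\le|I_j|.$$

So the final matrix has trace at most $T$. If it has $P$ labels, the AM–GM inequality gives $h^P(1+\lambda)^Z\le(T/P)^P$.

Now $P\le J/(27\lambda)$, the function $P\mapsto P\log(1+T/(Ph))$ is increasing, and $T/(Jh)\le\lambda^\lambda$. Hence

$$Z\log(1+\lambda)\le\frac{J}{27\lambda}\log\big(1+27\lambda^{\lambda+1}\big)\le\frac{J(\lambda+4)}{27\lambda}\log(1+\lambda).$$

Since $\lambda\ge2$, we get $Z\le J/9$. ∎

The second lemma is standard (compare [21]). We include its proof because our variance bound is unconditional.

**Lemma A.2.** *Suppose the errors $\zeta_k=\hat g_k-\nabla f(x_k)$ have conditional mean zero and $\mathbb E\|\zeta_k\|^2\le\varsigma^2$. Then $n$ queries suffice for expected error $2L\Delta/n+\varsigma^2$ in (N), and $2LD^2/n^2+n\varsigma^2/L$ in (C).*

*Proof.* Smoothness gives

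$$f(x_k-\hat g_k/L)\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{2L}+\frac{\|\zeta_k\|^2}{2L}. \tag{3}$$

For (N), take $x_1=0$ and $x_{k+1}=x_k-\hat g_k/L$. Sum (3) and output a uniformly random query.

For (C), let $w_k=k/(2L)$, $S_k=\sum_{i\le k}w_i$ and $\bar x_0=z_0=0$. Set

$$x_k=\frac{S_{k-1}\bar x_{k-1}+w_kz_{k-1}}{S_k},\qquad \bar x_k=x_k-\frac{\hat g_k}L,\qquad z_k=z_{k-1}-w_k\hat g_k.$$

Let $x^*$ be a minimizer with $\|x^*\|\le D$. By convexity,

$$S_kf(x_k)-S_{k-1}f(\bar x_{k-1})-w_kf(x^*)\le w_k\langle\nabla f(x_k),z_{k-1}-x^*\rangle.$$

Put $\Psi_k=S_k\,\mathrm{err}(\bar x_k)+\frac12\|z_k-x^*\|^2$. Combining the last inequality with (3) and $w_k^2\le S_k/L$ yields

$$\mathbb E[\Psi_k-\Psi_{k-1}]\le\tfrac12\big(w_k^2-S_k/L\big)\,\mathbb E\|\nabla f(x_k)\|^2+\tfrac12\big(w_k^2+S_k/L\big)\varsigma^2\le S_n\varsigma^2/L.$$

Sum over $k$, divide by $S_n\ge n^2/(4L)$, and output $\bar x_n$. ∎

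**Proof of Theorem 3.4.**

*Completion.* Say that a window *scores* if it is clear with $B_j=1$, or jammed with $B_j=0$. Whether it is clear is determined by $W$ and the earlier coins. The score indicators are therefore independent fair bits, which we pad with further fair bits if RMA finishes early.

There are $J'=J-n-1\ge53J/54$ windows after Step 1. If RMA does not finish, Lemma A.1 bounds the total score by $n+J/9\le7J/54\le J'/4$. By Hoeffding's inequality, this has probability at most $e^{-J'/8}\le e^{-J/9}$.

*The error.* The vector $\psi_j$ is supported on labels broadcast before window $j$. By Lemma A.1 it lies in the range of $\Lambda_{j-1}$. So (2) gives

$$\hat y_j=G\psi_j+\pi_j,\qquad \pi_j=\sum_{i=n+1}^{j-1}(\psi_j^\top\Lambda_{j-1}^+\phi_i)\,\nu_i.$$

The squared coefficients in $\pi_j$ sum to $\psi_j^\top\Lambda_{j-1}^+\psi_j$. In phase $k$,

$$y_j-\hat y_j=B_j\sqrt{H_j}\,\big(g(x_k)-g(x_0)\big)+\nu_j-\pi_j.$$

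Let $\chi_{kj}$ indicate that $j$ is a clear window of phase $k$. A completed phase has exactly one clear window with $B_j=1$. Therefore

$$\hat g_k-g(x_k)=\big(o_k-g(x_0)\big)+\sum_{j\le J}X_{kj},\qquad X_{kj}=\chi_{kj}(2B_j-1)\frac{\nu_j-\pi_j}{\sqrt{H_j}}. \tag{4}$$

For phases that are unfinished or never started, we use (4) as the definition of $\hat g_k$ and let the optimizer continue. This is the extension in the statement.

*Bias.* Let $\mathcal G_j$ be generated by the optimizer's randomness and all coins and seeds of windows $1,\dots,j$. Both $\chi_{kj}$ and $\pi_j$ are $\mathcal G_{j-1}$-measurable. The coin $B_j$ is fair given $\mathcal G_{j-1}$, and $\mathbb E[\nu_j\mid\mathcal G_{j-1},B_j]=0$. Thus $(X_{kj})_j$ is a martingale difference sequence.

This sequence vanishes up to the bounded stopping time at which phase $k-1$ ends or the windows run out. All of $\mathcal F_{k-1}$ is determined by that time. Optional stopping gives $\mathbb E[\sum_jX_{kj}\mid\mathcal F_{k-1}]=0$.

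The term $o_k-g(x_0)=\nu_k/\phi_{k,0}$ has mean zero. It depends only on the seeds of window $k$, because the broadcasts in Step 1 are deterministic. Those seeds do not affect $\hat g_1,\dots,\hat g_{k-1}$. So this term is independent of $\mathcal F_{k-1}$.

*Variance.* The terms of (4) are orthogonal. The first has second moment at most $\sigma^2/h$, since $\phi_{k,0}^2\ge h$.

For the others, condition on all the coins. This fixes every $\chi_{kj}$, $\phi_j$ and $\psi_j$, while the $\xi_t$ remain martingale differences. The $\nu_i$ are then orthogonal with second moments at most $\sigma^2$. It follows that

$$\mathbb E\|X_{kj}\|^2\le(1+\lambda)\frac{\sigma^2}{h}\,\mathbb E\chi_{kj}.$$

Each clear window ends its phase with probability $1/2$, so $\sum_j\mathbb E\chi_{kj}\le2$. The total is at most $(3+2\lambda)\sigma^2/h\le4\lambda\sigma^2/h$. ∎

**Proof of the upper bound in Theorem 3.3.** We show more generally that

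$$N(h)\ge J\ \text{ and }\ h\ge\sigma^2/\gamma(J)^2\quad\Longrightarrow\quad\mathcal E(W)\lesssim\varepsilon(J/\lambda),\qquad\lambda=\lambda\big(T/(Jh)\big). \tag{5}$$

If $J<54\lambda$, output $0$. Otherwise take $n=\lfloor J/(27\lambda)\rfloor-1\ge J/(81\lambda)$. Theorem 3.4 and Lemma A.2, with $\varsigma^2=4\lambda\gamma(J)^2$, bound the expected error of the extended run by $O(\varepsilon(J/\lambda))$.

The actual output equals that of the extended run unless RMA fails, in which case it is $0$. Errors are nonnegative, so failure adds at most $2\varepsilon(1)e^{-J/9}\lesssim\varepsilon(J)$. This proves (5). Now take $J=K$ and $h=h_*$. ∎

### A.2 Lower Bounds

**Notation.** Fix an even $n$. Split $\{1,\dots,n\}$ into consecutive groups of size $b$. We take $b=n$, except in Theorem 3.5(a), where $b=2$. The ambient space is the direct sum of one copy of $\mathbb R^{d_0}$ per group.

Draw $v_j\sim\mathcal N(0,I/d_0)$ independently, each in the copy of its group, and let $V=[v_1,\dots,v_n]$. Write $x^{(j)}$ for the component of $x$ in the copy containing $v_j$. Put $\alpha=1/(2000\,b^{3/2})$.

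- $V$ is *regular* if $\|V^\top V-I\|_{\rm op}\le\alpha$.
- A point $x$ is *$k$-blind* if $|\langle v_j,x\rangle|\le\alpha\|x^{(j)}\|$ for all $j>k$.

All $o(1)$ terms are for $d_0\to\infty$ with $n$ and $T$ fixed, and they are uniform over servers. By the law of large numbers, $V$ is regular with probability $1-o(1)$.

**Lemma A.3.** *For class (C) with $b=n$, and class (N) with $b\in\{2,n\}$, there are functions $f_V$ with $\nabla f_V(x)=Vc+u$, where $c\in\mathbb R^n$ and $u$ depend only on $(x,V^\top x)$, such that:*

1. *$\|c\|_\infty\le\gamma(n)/10$.*
2. *If $x$ is $k$-blind, then $c_j=0$ for all $j>k+1$.*
3. *If $V$ is regular, then $f_V$ lies in the class and every $(n-1)$-blind $x$ has $\mathrm{err}(x)\gtrsim\varepsilon(n)$.*

*Proof for (C).* Let $\varphi(z)=\max_{0\le q\le1}(qz-q^2/2)$ and $\rho(x)=2\alpha\sqrt{1+\|x\|^2}$. With $y_0=n$ and $y_j=\langle v_j,x\rangle$, define

$$f(x)=\sum_{j=1}^n\varphi\big(y_{j-1}-y_j-\rho(x)\big)+(n+1)\rho(x).$$

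Each term $\varphi(y_{j-1}-y_j-\rho)+\rho$ is a maximum of convex functions, so $f$ is convex. The gradient has the stated form, and the coefficient of $v_j$ is a difference of at most two values of $\varphi'\in[0,1]$. If $x$ is $k$-blind, the $j$-th argument of $\varphi$ is negative for every $j\ge k+2$. This gives item 2.

Now let $V$ be regular. The function $\varphi'$ is $1$-Lipschitz, and both $\|\nabla\rho\|$ and $\|\nabla^2\rho\|$ are at most $2\alpha$. So $f$ is smooth with constant

$$(2\|V\|+2\alpha\sqrt n)^2+2\alpha(n+1)\le5.$$

The point $x^\circ=nV(V^\top V)^{-1}\mathbf 1$ has all $y_j=n$ and $\|x^\circ\|\le2n^{3/2}$. Hence $f(x^\circ)=(n+1)\rho(x^\circ)\le n/4$. Since $f\ge(n+1)\rho$ everywhere, $f$ has a minimizer of norm at most $\|x^\circ\|$.

If $x$ is $(n-1)$-blind, the bound $\varphi(z)\ge z-1/2$ gives $f(x)\ge n/2-y_n+\rho(x)\ge n/2$.

Take $f_V(x)=(L\vartheta^2/5)f(x/\vartheta)$ with $\vartheta=D/(2n^{3/2})$. Gradients scale by $L\vartheta/5=\gamma(n)/10$, and the error in item 3 is at least $\varepsilon(n)/80$.

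*Proof for (N).* We use the function $\Phi:\mathbb R^n\to\mathbb R$ of Carmon et al. [18], with the following properties [20, Lemma 2]:

- $\Phi(0)-\inf\Phi\le12n$, the gradient is $152$-Lipschitz, and $\|\nabla\Phi\|_\infty\le23$.
- If $|y_j|\le1/2$ for all $j>k$, then $\partial_j\Phi(y)=0$ for all $j>k+1$.
- If $|y_n|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_j\Phi(y)|>1$.

As in [18], we compose it with a soft projection. Put $Q=1000\sqrt b$, $\varpi(z)=\sqrt{1+\|z\|^2/Q^2}$ and $\rho(z)=z/\varpi(z)$, so that $\|\rho\|\le Q$. Let $y_j=\langle v_j,\rho(x^{(j)})\rangle$ and

$$f(x)=\Phi(y)+\|x\|^2/20.$$

In the copy of a group $\Gamma$, where $x$ has component $z$, the gradient is

$$\frac1{\varpi}\Big(I-\frac{\rho\rho^\top}{Q^2}\Big)w+\frac z{10},\qquad w=\sum_{j\in\Gamma}\partial_j\Phi(y)\,v_j.$$

Since $\langle\rho,w\rangle=\sum_{j\in\Gamma}y_j\partial_j\Phi(y)$, this has the stated form with $c_j=\partial_j\Phi/\varpi$. Item 2 follows from $\alpha Q\le1/2$.

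Now let $V$ be regular, so that $\|w\|\le46\sqrt b$. The Jacobian of $\rho$ has norm at most $1$ and is $(6/Q)$-Lipschitz. Hence $f$ is smooth with constant $152\|V\|^2+276\sqrt b/Q+0.1\le10^4$. Also $f(0)-\inf f\le12n$.

Suppose $x$ is $(n-1)$-blind. Take $j$ from the third property of $\Phi$, and let $z=x^{(j)}$. If $\|z\|>Q$, the gradient has norm at least $Q/10-46\sqrt b>1$. Otherwise $\varpi\le\sqrt2$, and

$$|\langle v_j,\nabla f(x)\rangle|\ge\frac{1-23\sqrt b\,\alpha-46\sqrt b/Q}{\sqrt2}-\frac{\sqrt2}{10}\ge\frac12.$$

In both cases $\|\nabla f(x)\|\ge1/4$.

Take $f_V(x)=10^{-4}L\vartheta^2f(x/\vartheta)$ with $12nL\vartheta^2=10^4\Delta$. Gradients scale by $\gamma(n)/\sqrt{120000}$, which gives items 1 and 3. ∎

An *observer* makes a bounded number of observations of $V$. It chooses each one, and when to stop, from earlier results and independent randomness. The allowed observations are:

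- (i) $V^\top x$ for a chosen $x$, at most $T$ times;
- (ii) a column $v_j$, which is then called *disclosed*;
- (iii) $Va$ plus fresh $\mathcal N(0,I/d_0)$ noise in one copy, for a chosen $a$ supported on that copy's group.

When it stops, let $U$ be the set of undisclosed indices. Put $\Sigma=(I+\sum a_Ua_U^\top)^{-1}$, where the sum runs over its observations of type (iii).

**Lemma A.4.** *For every $j$ and every point $x$ that the observer then chooses,*

$$\Pr\big[\,j\in U,\ \ \Sigma_{jj}\ge1-\alpha^2/4,\ \ |\langle v_j,x\rangle|>\alpha\|x^{(j)}\|\,\big]=o(1).$$

*Proof.* Each observation is linear in $V$, with coefficients determined by the past. The posterior is therefore Gaussian, with the covariance it would have if those coefficients had been fixed in advance.

Conditioning on types (ii) and (iii) leaves covariance $\Sigma\otimes I/d_0$. Type (i) then removes the queried directions in each copy. So for $j\in U$, the covariance of $v_j$ is $\Sigma_{jj}\Pi/d_0$, where $\Pi$ is an orthogonal projection of rank at least $d_0-T$.

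Let $\mu$ be the posterior mean of $v_j$, and let $Y$ be the posterior mean of $\|v_j\|^2$. Then $\mathbb EY=1$ and $\operatorname{Var}Y\le\operatorname{Var}\|v_j\|^2=2/d_0$. When $\Sigma_{jj}\ge1-\alpha^2/4$,

$$\|\mu\|^2=Y-\Sigma_{jj}\operatorname{rank}(\Pi)/d_0\le\alpha^2/4+T/d_0+|Y-1|.$$

This is at most $(3\alpha/4)^2$ outside an event of probability $o(1)$. The posterior variance of $\langle v_j-\mu,x\rangle$ is at most $\|x^{(j)}\|^2/d_0$, and Chebyshev's inequality finishes the proof. ∎

In both proofs below, $c_t$ is the coefficient vector of Lemma A.3 at $\theta_t$, and $\bar c_t=\sum_sW_{ts}c_s$. We couple the true run with a *truncated run* that an observer can simulate, and show that the two agree with probability $1-o(1)$.

**Proof of the lower bound in Theorem 3.3.** Set $K=0$ if no $k$ qualifies. Take $b=n=2(K+1)$ and $h=\sigma^2/\gamma(n)^2$. Maximality of $K$ gives $N(h)\le K$. The windows at level $h$, together with any leftover iterations, partition $\{1,\dots,T\}$ into at most $n/2$ intervals. Each has $H<h$ once its last iteration is removed.

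*The noise.* Let $s(j)$ be the first iteration with $c_{s,j}\ne0$, and let $j_t$ be the largest $j$ with $s(j)\le t$. With $\omega_t$ uniform on $(0,1)$, set

$$p_t=\min\Big\{1,\frac{F(t,s(j_t))^2}{25h}\Big\},\qquad \xi_t=\Big(\frac{\mathbf 1\{\omega_t\le p_t\}}{p_t}-1\Big)\bar c_{t,j_t}v_{j_t}.$$

Set $\xi_t=0$ if $j_t$ is undefined or $p_t=0$. By item 1 of Lemma A.3,

$$|\bar c_{t,j_t}|\le\gamma(n)\,F(t,s(j_t))/10. \tag{6}$$

For regular $V$ we have $\|v_j\|\le2$, so this noise satisfies Assumption 3.2.

*The truncated run.* Suppose $v_1,\dots,v_k$ have been disclosed before iteration $t$. Observe $V^\top\theta_t$ and set the coordinates of $c_t$ beyond $k+1$ to zero. Define $s(\cdot)$, $j_t$, $\xi_t$ and $r_t$ from the truncated coefficients. If $j_t=k+1$ and $\omega_t\le p_t$, disclose $v_{k+1}$. Otherwise the coefficient of $v_{k+1}$ in $r_t$ is zero. In either case the observer can compute $r_t$.

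Here $\Sigma=I$. By Lemma A.4 and a union bound, with probability $1-o(1)$ each of $\theta_1,\dots,\theta_{T+1}$ is $k$-blind for the current $k$. On this event truncation changes nothing, so the two runs agree.

*Counting disclosures.* Call $j$ *quick* if $v_j$ is disclosed in the interval containing $s(j)$, before that interval's last iteration. From $s(j)$ until this disclosure, $j_t=j$. Summing $p_t$ and using the monotonicity of $H$ shows that $j$ is quick with probability at most $1/25$.

If $j$ is not quick, then $s(j+1)$, if it exists, lies in a later interval than $s(j)$. So disclosing all $n$ columns requires at least $n/2$ quick indices. By Markov's inequality, this has probability at most $2/25$.

For large $d_0$, then, with probability at least $1/2$ the matrix $V$ is regular and the true output is $(n-1)$-blind. Some regular $V$ therefore gives expected error $\gtrsim\varepsilon(n)\gtrsim\varepsilon(K+1)$. ∎

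**Proof of Theorem 3.5.**

*Filtering servers.* Setting entries of $W$ to zero preserves (6), so the preceding proof applies unchanged. Conversely, a filtering server can broadcast $x_k$ throughout the $k$-th window at level $h_*$ and remove all earlier columns. Then $y_k/\sqrt{H_k}$ is unbiased with variance at most $\gamma(K)^2$. Lemma A.2 gives error at most $3\varepsilon(K)$.

*The instance.* Every single iteration has $H=\delta^2=\sigma^2/\gamma(T)^2$. Hence $K=T$, $h_*=\delta^2$ and $R=\delta^{-2}$. Take $n=2\ell+2$, with $b=2$ in (a) and $b=n$ in (b). Set

$$\kappa=1+\frac{16m^2}{\alpha^2},\qquad \eta=\frac{\alpha}{2\sqrt m},\qquad \zeta=\frac{m^{3/2}}{\kappa-1}=\frac{\alpha\eta}8.$$

Divide time into $\ell$ epochs of length $m$. In epoch $i$, let $\xi_t\sim\mathcal N(0,\sigma^2I/d_0)$ in the copy containing $v_{2i-1}$ and $v_{2i}$. In case (b) this copy is the whole space.

We show that each epoch exposes at most two new columns. Once the first becomes visible, its stale contributions grow so quickly that they mask the second.

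*The truncated run.* At the start of epoch $i$, the columns $v_1,\dots,v_{2i-2}$ are disclosed. Within the epoch put

$$a_t=(\bar c_{t,2i-1},\ \bar c_{t,2i})/\sigma.$$

Let $t_*$ be the first iteration of the epoch with $|a_{t,1}|>\eta$, or $\infty$ if there is none. Set the coordinates of $c_t$ beyond $2i$ to zero. While $t\le t_*$, also set coordinate $2i$ to zero. The vectors $\bar c_t$ and $a_t$ are computed from the truncated coefficients.

The observer can produce $r_t$ from $V^\top\theta_t$ and one observation of type (iii) with coefficients $a_t$. It discloses both columns when the epoch ends.

During the epoch, $\Sigma$ is the identity outside the current pair. After iteration $t$, its block on that pair is

$$\Sigma^{(t)}=\Big(I+\sum_{s\le t}a_sa_s^\top\Big)^{-1},$$

where $s$ ranges over the current epoch.

*Before $t_*$.* For $t<t_*$ we have $\Sigma^{(t)}_{22}=1$ and $\Sigma^{(t)}_{11}\ge(1+m\eta^2)^{-1}\ge1-\alpha^2/4$.

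*From $t_*$ on.* Queries from earlier epochs have zero coefficients on the current pair. The form of $W$ therefore gives, starting from $a=0$,

$$a_t=\kappa a_{t-1}+\iota_t,\qquad\|\iota_t\|_\infty\le\frac{\delta\gamma(n)}{\sigma}=\frac{\gamma(n)}{\gamma(T)}\le m^{3/2}.$$

Running this recursion backwards, for $s\le t$ in the epoch,

$$\|a_s-\kappa^{s-t}a_t\|_\infty\le m^{3/2}\sum_{r\ge1}\kappa^{-r}=\zeta. \tag{7}$$

Fix $t\ge t_*$. We have $|a_{t_*,1}|>\eta$ and $a_{t_*,2}=0$. So (7) with $s=t_*$ gives

$$|a_{t,2}/a_{t,1}|\le\zeta/(\eta-\zeta)\le\alpha/4.$$

The vector $z=(-a_{t,2}/a_{t,1},\,1)$ is orthogonal to $a_t$. Applying (7) again gives $|\langle a_s,z\rangle|\le2\zeta$ for all $s\le t$. By Cauchy–Schwarz,

$$\Sigma^{(t)}_{22}\ge\frac1{z^\top(\Sigma^{(t)})^{-1}z}\ge\frac1{1+\alpha^2/16+4m\zeta^2}\ge1-\frac{\alpha^2}4.$$

*Conclusion.* Each $\theta_t$ is chosen from observations up to iteration $t-1$. By Lemma A.4 and a union bound, the following hold together with probability $1-o(1)$:

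- In every epoch $i$, the queries with $t\le t_*$ are $(2i-2)$-blind.
- The later queries of that epoch are $(2i-1)$-blind.
- The output is $2\ell$-blind.

By item 2 of Lemma A.3, truncation then changes nothing. By item 3, some regular $V$ gives expected error $\gtrsim\varepsilon(2\ell+2)\gtrsim\varepsilon(K/m)$. ∎

### A.3 Corollaries

**Proof of Corollary 4.1.** An interval with $|I|\ge2\tau$ has $H(I)\ge q^2|I|/2$. For any integer $1\le J\le T/(2\tau)$, intervals of length $\lfloor T/J\rfloor$ show that $N(h)\ge J$ at $h=q^2T/(4J)$. Here $T/(Jh)=4/q^2$.

The condition $h\ge\sigma^2/\gamma(J)^2$ reads $J^4\le q^2TL^2D^2/(4\sigma^2)$ in (C), and $J^2\le q^2TL\Delta/(4\sigma^2)$ in (N). Apply (5) with the largest admissible $J$. If there is none, the output $0$ meets the bound. ∎

**Proof of Corollary 4.2.** Here $H(I)\asymp\min\{|I|,|I|^3/\tau^2\}$. Among $k$ disjoint intervals, one has length at most $T/k$, and all can have length $\lfloor T/k\rfloor$. So for $k\le T$, the largest $h$ with $N(h)\ge k$ has order

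$$\min\{T/k,\ (T/k)^3/\tau^2\}.$$

At $k=K$ this gives $R\lesssim\tau^2$. Comparing with $\sigma^2/\gamma(k)^2$ gives

$$\text{(C)}\quad K\asymp\min\Big\{T,\ \sqrt T\Big(\frac{LD}{\sigma\tau}\Big)^{1/3},\ \Big(\frac{TL^2D^2}{\sigma^2}\Big)^{1/4}\Big\},$$

$$\text{(N)}\quad K\asymp\min\Big\{T,\ \Big(\frac{T^3L\Delta}{\sigma^2\tau^2}\Big)^{1/4},\ \frac{\sqrt{TL\Delta}}{\sigma}\Big\}.$$

Substituting into $\varepsilon$ gives the stated rates. ∎

## B Limitations

The lower bound in Theorem 3.3 is for high dimension and worst-case buffer noise under Assumption 3.2. We do not prove it for every $W$ under isotropic Gaussian noise alone. The logarithmic factor is tight in the worst case, but a particular $W$ may lie between the two bounds. For convex objectives, we show that the factor is necessary in the range where $K$ is polynomial in $\lambda$.

RMA needs the exact rows of $W$, so the privately estimated matrix of [4] is not covered. Its tuning uses $K$ and $h_*$, or $q$ and $\tau$. The convergence rates assume $g=\nabla f$, although Theorem 3.4 does not. We have not optimized constants or evaluated RMA empirically.
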